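# A Sharp Square-Dini Condition for Weak Convergence under Linear and Gradient-Driven Damping in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space $H$ we consider the system
$$\ddot x(t)+\lambda\dot x(t)+\nabla f(\dot x(t))+\nabla\Phi(x(t))=0,$$
where $\lambda>0$, the functions $f,\Phi$ are convex with gradients Lipschitz on bounded sets, and $f$ is minimal at the origin. Wu and Xue proved weak convergence of the trajectories when $\Phi$ is coercive, $f\in C^2$ and $|\nabla f(v)|=O(|v|^2)$ near $0$. We show that it suffices that $\Phi$ has a minimizer and that $|\nabla f(v)|\le |v|\,\omega(|v|)$ near $0$, with $\omega$ nondecreasing and $\int_0^1\omega(r)^2\,dr/r<\infty$. A self-adjoint linear part, varying summably over dyadic speeds, is also allowed. If $\dim H=\infty$, the integral condition is optimal: for every nondecreasing $\omega$ violating it, some $f\in C^2$ obeying the bound and some coercive $\Phi$ produce a relatively compact trajectory with no weak limit. If $\dim H=\infty$ and $f$ is an o-minimally definable function of finitely many coordinates, we give a necessary and sufficient condition on $f$ itself for weak convergence with all such $\Phi$.

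**Keywords:** dissipative dynamical systems, nonlinear damping, weak convergence, square-Dini condition, convex extension.

**AMS Subject Classification:** 34G20; 37L05; 37N40; 90C25.

## 1 Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. We are concerned with the long-time behavior of
$$(GD)\qquad \ddot x(t)+\lambda\dot x(t)+\nabla f(\dot x(t))+\nabla\Phi(x(t))=0 .$$
Here $\lambda>0$, the functions $f,\Phi:H\to\mathbb R$ are convex, their gradients are Lipschitz on bounded sets, and $f$ attains its minimum at $0$.

The choice $f=0$ gives the heavy ball with friction [3],
$$(HBF)\qquad \ddot x(t)+\lambda\dot x(t)+\nabla\Phi(x(t))=0 .$$
Alvarez [1] showed that its trajectories converge weakly whenever $\Phi$ has a minimizer, as Bruck [6] had done for steepest descent. He also allowed a fixed elliptic self-adjoint operator in place of $\lambda$. Haraux and Jendoubi [13] added an integrable source term.

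Less is known for nonlinear damping. Attouch, Boţ and Csetnek [2] studied general convex damping potentials. They obtained convergence under additional structure, such as strong convexity, the Kurdyka–Łojasiewicz property, or dry friction. For general convex $\Phi$, the closest result that we know is that of Wu and Xue [16, Theorem 4]. It gives weak convergence for $(GD)$ if $\Phi$ is coercive, $f\in C^2$, and
$$(WX)\qquad |\nabla f(v)|\le c|v|^2\quad\text{near }0 .$$

This paper determines how far $(WX)$ can be relaxed. Call *modulus* any nondecreasing function $\omega:(0,1]\to(0,\infty)$. We prove that the bound $|\nabla f(v)|\le|v|\,\omega(|v|)$ is enough as soon as
$$(D_2)\qquad \int_0^1\frac{\omega(r)^2}{r}\,dr<\infty .$$
Coercivity is replaced by the existence of a minimizer, and $\Phi(x(t))-\min\Phi=o(1/t)$, the rate known for $(HBF)$ [2, Theorem 2.1]. More generally, $\nabla f$ need only be this close to a self-adjoint operator, which may change summably from one dyadic speed to the next (Theorem 1).

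In infinite dimensions there is a converse. If a modulus violates $(D_2)$, weak convergence fails for some $f\in C^2$ obeying the bound and some coercive convex $\Phi$ (Corollary 1). Thus the bound
$$|\nabla f(v)|\le |v|\,\big(\log(1/|v|)\big)^{-\theta}\quad\text{near }0$$
guarantees convergence exactly when $\theta>1/2$. In particular, $(WX)$ cannot simply be deleted from the theorem of Wu and Xue.

The failure is not confined to specially designed dampings. It occurs for every $f$ that is constant along an infinite-dimensional subspace and whose nonlinearity on some finite-dimensional subspace orthogonal to it dominates a modulus violating $(D_2)$ (Theorem 2). For definable functions $f$ of finitely many coordinates, the two theorems together give an exact criterion (Corollary 2).

Several ingredients come from earlier work. The Lyapunov function is that of [1]. Summable changes of metric are familiar from variable metric algorithms [7], and square-summable relative errors were used for the proximal point method by Han and He [12]. Realizing a prescribed curve as a trajectory by convex extension appears in [10]; we use the extension theorem of [4]. Quadratic potentials with geometric spectrum give the long gradient paths of [11]. Tilted convex walls occur in counterexamples for other dynamics [5, 17], and our measure of nonlinearity is a variant of that of Dorronsoro [8].

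Section 2 explains the mechanism behind $(D_2)$. Section 3 proves convergence and Section 4 constructs non-convergent trajectories. Section 5 derives the sharp criteria and gives examples.

## 2 The Mechanical Picture

This section is informal and is not used in the proofs.

Let $\ell_k$ be the distance covered by the ball during $[2^k,2^{k+1}]$. For $(HBF)$ with a minimizer, convexity gives $\int t|\dot x|^2dt<\infty$, hence $\sum\ell_k^2<\infty$. In infinite dimensions the ball can use a new direction in each time window, so $\sum \ell_k$ may diverge.

Suppose that in each window some coordinates of the ball run through a closed loop. Linear friction exerts no net impulse over a loop. Friction with relative nonlinearity $\omega_k$ at the current speed can exert an impulse of order $\omega_k\ell_k$, like a ratchet. These impulses are summable for all square-summable $(\ell_k)$ exactly when $\sum\omega_k^2<\infty$, which is the dyadic form of $(D_2)$.

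If the total impulse is infinite, it can press the ball against a slightly tilted wall and make it slide a unit distance sideways. Alternating the tilt makes the ball travel back and forth forever.

## 3 Weak Convergence Results

We use the following assumptions.

$(\mathcal A_\Phi)$ $\Phi$ is convex, of class $C^1$ and bounded from below, and $\nabla\Phi$ is Lipschitz on bounded sets.

$(\mathcal A_f)$ $f$ is convex and of class $C^1$, $\min f=f(0)=0$, and $\nabla f$ is Lipschitz on bounded sets.

Since $\langle\nabla f(v),v\rangle\ge0$, the energy $E(t)=\frac12|\dot x(t)|^2+\Phi(x(t))$ satisfies
$$\dot E(t)\le-\lambda|\dot x(t)|^2. \tag{3.1}$$
Hence the velocity is bounded, and by the Cauchy–Lipschitz theorem each initial state generates a unique trajectory $x\in C^2([0,\infty);H)$; see also [16, Theorem 1] and [2, Theorem 3.3]. Moreover $\dot x\in L^2(0,\infty;H)$. For any $z\in H$, the equation and the convexity of $\Phi$ give
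$$\frac{d}{dt}\langle\dot x,x-z\rangle+\langle\lambda\dot x+\nabla f(\dot x),x-z\rangle+E-\Phi(z)\le\frac32|\dot x|^2. \tag{3.2}$$

The minimizing property requires nothing more.

**Proposition 1.** *Under $(\mathcal A_\Phi)$ and $(\mathcal A_f)$, every trajectory of $(GD)$ satisfies $\dot x(t)\to0$ and $\Phi(x(t))\to\inf\Phi$.*

*Proof.* Fix $z\in H$. Since $\dot x\in L^2$, we have $\int_0^t|\dot x|=o(\sqrt t)$, and so $\sup_{s\le t}|x(s)-z|=o(\sqrt t)$. Since $\dot x$ is bounded, $|\nabla f(\dot x)|\le C|\dot x|$. Integrating (3.2) and using that $E$ is nonincreasing, we get $t\,(E(t)-\Phi(z))\le o(t)$. As $z$ is arbitrary, $E(t)\to\inf\Phi$, and both claims follow. □

Our hypothesis for convergence is the following.

$(\mathcal Q)$ There are bounded self-adjoint operators $B_j$ on $H$, $j\ge0$, such that the numbers
$$\delta_j=\|B_{j+1}-B_j\|,\qquad \rho_j=2^j\sup_{|v|\le2^{-j}}|\nabla f(v)-B_jv|$$
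satisfy $\sum\delta_j<\infty$ and $\sum\rho_j^2<\infty$.

*Remark 1.* Suppose that $|\nabla f(v)-Bv|\le|v|\,\omega(|v|)$ near $0$, where $B$ is bounded and self-adjoint and the modulus $\omega$ satisfies $(D_2)$. Then $(\mathcal Q)$ holds with $B_j=B$, because $\rho_j\le\omega(2^{-j})$ for large $j$. Condition $(WX)$ is the case $B=0$, $\omega(r)=cr$. Every $f$ with a Hölder continuous Hessian near $0$ is also covered, with $B=\nabla^2f(0)$.

We recall Opial's lemma [14].

**Lemma 1.** *Let $S\subset H$ be nonempty and let $x:[0,\infty)\to H$. Suppose that $\lim_{t\to\infty}|x(t)-z|$ exists for each $z\in S$, and that every weak sequential cluster point of $x$ at infinity lies in $S$. Then $x(t)$ converges weakly to a point of $S$.*

**Theorem 1.** *Assume $(\mathcal A_\Phi)$, $(\mathcal A_f)$, $(\mathcal Q)$ and $\operatorname{Argmin}\Phi\neq\emptyset$. Then every trajectory of $(GD)$ converges weakly to a minimizer of $\Phi$. Moreover,*
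$$\int_0^\infty t|\dot x(t)|^2dt<\infty,\qquad E(t)-\min\Phi=o(1/t).$$

*Proof.* We normalize $\min\Phi=0$. The operators $B_j$ converge in norm to some $B_\infty$. For $|u|=1$ we have $B_\infty u=\lim_j2^j\nabla f(2^{-j}u)$, so $B_\infty\ge0$. Put $\varepsilon=\lambda/32$ and choose $n\ge 0$ with
$$\sum_{j\ge n}\delta_j\le\varepsilon,\qquad\sum_{j\ge n}\rho_j^2\le\varepsilon^2 .$$
Then $A_j:=\lambda\,\mathrm{Id}+B_j\ge\frac\lambda2\mathrm{Id}$ for $j\ge n$. By Proposition 1 and a shift of time, we may assume $|\dot x(t)|\le2^{-n}$ for all $t\ge0$.

Let $R>0$ be a parameter, and let $k(t)$ be the least integer $k\ge n$ such that $t<2^{k+1}R$. Define
$$q(t)=\nabla f(\dot x(t))-B_{k(t)}\dot x(t),\qquad I(T)=\int_0^Tt|\dot x|^2dt .$$
By (3.1) and an integration by parts,
$$\lambda I(T)\le\int_0^TE\,dt. \tag{3.3}$$

**Step 1.** We claim that, for all $R,T>0$,
$$R\int_0^T|q|\,dt\le3\varepsilon\big(R^2+I(T)\big). \tag{3.4}$$
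If $\dot x(t)=0$, then $q(t)=0$. Otherwise define $j=j(t)\ge n$ by $2^{-j-1}<|\dot x(t)|\le2^{-j}$. With $k=k(t)$,
$$|q(t)|\le\rho_j2^{-j}+|\dot x(t)|\sum_{\min(j,k)\le i<\max(j,k)}\delta_i. \tag{3.5}$$

Let $m_j$ be the measure of $\{t\in[0,T]:j(t)=j\}$. The integral of $t$ over this set is at least $m_j^2/2$, so $\sum_j(2^{-j}m_j)^2\le8I(T)$. By the Cauchy–Schwarz inequality, the first term on the right of (3.5) has integral at most $\varepsilon\sqrt{8I(T)}$.

A given index $i\ge n$ occurs in the second term in two situations.

- If $k(t)\le i<j(t)$, then $t<2^{i+1}R$ and $|\dot x(t)|\le2^{-i-1}$. The integral of $|\dot x|$ over these times is at most $R$.
- If $j(t)\le i<k(t)$, then $t|\dot x(t)|\ge R$. The integral of $|\dot x|$ over these times in $[0,T]$ is at most $I(T)/R$.

Therefore $\int_0^T|q|\le\varepsilon\big(\sqrt{8I(T)}+R+I(T)/R\big)$, which implies (3.4).

**Step 2.** We prove that $x$ is bounded. For $z\in\operatorname{Argmin}\Phi$ set
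$$W_z(t)=\langle\dot x,x-z\rangle+\tfrac12\langle A_{k(t)}(x-z),x-z\rangle .$$
At $t=2^{i+1}R$, $i\ge n$, this function has a jump of size at most $\frac12\delta_i|x(t)-z|^2$. Between the jumps, (3.2) gives
$$\dot W_z+E\le\tfrac32|\dot x|^2+|q|\,|x-z|. \tag{3.6}$$
The number $C_0=W_z(0)+\frac32\int_0^\infty|\dot x|^2$ does not depend on $R$, because $k(0)=n$. Fix $R>|x(0)-z|$ so large that $\lambda R^2/8>R+C_0$.

Suppose that $|x-z|\le R$ on $[0,T]$. From (3.6) and (3.4),
$$W_z(T)+\int_0^TE\,dt\le C_0+\tfrac72\varepsilon R^2+3\varepsilon I(T).$$
We use (3.3), $|\dot x|\le1$ and $A_{k(T)}\ge\frac\lambda2\mathrm{Id}$ to obtain
$$\frac\lambda4|x(T)-z|^2+\frac12\int_0^TE\,dt\le R+C_0+\frac\lambda8R^2<\frac\lambda4R^2. \tag{3.7}$$
So there is no first time at which $|x-z|=R$. Thus $x$ is bounded and (3.7) holds for every $T$.

It follows that $E\in L^1(0,\infty)$. Then $I(\infty)<\infty$ by (3.3), and $q\in L^1$ by (3.4). Also $tE(t)\le2\int_{t/2}^tE\to0$.

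**Step 3.** Keep this value of $R$, and let $z$ now be any minimizer. The right side of (3.6) is integrable, the jumps of $W_z$ are absolutely summable, and $W_z$ is bounded. Hence $W_z(t)$ has a limit.

Put $A=\lambda\,\mathrm{Id}+B_\infty$. Since $\dot x\to0$ and $A_{k(t)}\to A$ in norm, $\langle A(x(t)-z),x(t)-z\rangle$ converges. By Proposition 1 and weak lower semicontinuity, every weak sequential cluster point of $x$ minimizes $\Phi$. We conclude by Lemma 1, applied with the equivalent inner product $\langle A\cdot,\cdot\rangle$. □

## 4 Non-Convergence Results

For a finite-dimensional subspace $Z\subset H$ with orthogonal projection $P_Z$, we measure the nonlinearity of the damping at speed $r$ by
$$\beta_Z(r)=\frac1r\,\min_{B}\ \max_{v\in Z,\ |v|\le r}|P_Z\nabla f(v)-Bv|, \tag{4.1}$$
where $B$ ranges over the self-adjoint operators on $Z$. We shall show that convergence fails under the following assumption.

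$(\mathcal N\text{-i})$ There is an orthogonal decomposition $H=H_0\oplus H_1$ with $\dim H_1=\infty$ and $f(v)=f(P_{H_0}v)$ for all $v$.

$(\mathcal N\text{-ii})$ There are a finite-dimensional subspace $Z\subset H_0$ and a modulus $\omega$ violating $(D_2)$ such that $\beta_Z(r)\ge\omega(r)$ for all small $r>0$.

We first find closed loops along which the friction exerts a net impulse.

**Lemma 2.** *Assume $(\mathcal A_f)$, and let $e_1,\dots,e_n$ be an orthonormal basis of $Z$. For every $r>0$ there are $e\in\{\pm e_1,\dots,\pm e_n\}$ and $u\in C_c^\infty((1,2);Z)$ such that*
$$|u|\le1,\qquad|u'|+|u''|\le C_n,\qquad\int_1^2u\,ds=0,\qquad\int_1^2\langle\nabla f(ru(s)),e\rangle\,ds\ge\frac{r\beta_Z(r)}{16\sqrt n},$$
*where $C_n$ depends only on $n$.*

*Proof.* Let $U$ be the closed unit ball of $Z$ and put $G_i(w)=r^{-1}\langle\nabla f(rw),e_i\rangle$. Let $d_i$ be the uniform distance on $U$ from $G_i$ to the linear forms, and let $d=\max_i d_i$. Some linear map $B:Z\to Z$ then satisfies $|r^{-1}P_Z\nabla f(rw)-Bw|\le\sqrt n\,d$ on $U$.

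Along the unit circle spanned by orthonormal vectors $a,b\in Z$, a gradient field has circulation zero, while $B$ has circulation $\pi\langle(B-B^*)a,b\rangle$. Hence $\|B-B^*\|\le2\sqrt n\,d$. Passing to the symmetric part of $B$ gives
$$\beta_Z(r)\le2\sqrt n\,d. \tag{4.2}$$

Choose $i$ with $d_i=d$ and write $G=G_i$. Let $\mathcal C\subset Z\times\mathbb R$ be the convex hull of the graph of $G|_U$, a compact set, and put $m=\max\{|h|:(0,h)\in\mathcal C\}$. Supporting the concave and convex envelopes of $G$ at $0$, we find $b_\pm\in Z$ with
$$-m+\langle b_-,w\rangle\le G(w)\le m+\langle b_+,w\rangle\qquad(w\in U).$$
This forces $|b_+-b_-|\le2m$. So $G$ is within $2m$ of the form $\frac12\langle b_++b_-,\cdot\rangle$ on $U$, and $d\le2m$.

By Carathéodory's theorem there is a step function $u_0:[\frac54,\frac74]\to U$, with at most $n+2$ steps, such that
$$\int u_0=0,\qquad\Big|\int G(u_0)\Big|=\frac m2\ge\frac d4 .$$
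Extend $u_0$ by zero, noting that $G(0)=0$. Let $u$ be its convolution with a fixed smooth probability density supported in $[-\kappa,\kappa]$, where $\kappa=1/(32(n+3))$. Then $u$ has the first three properties, and it differs from $u_0$ on a set of measure at most $1/16$.

Both $u$ and $u_0$ have integral zero, so we may subtract from $G$ its best linear approximation. This gives $|\int G(u)-\int G(u_0)|\le2d/16$, hence $|\int G(u)|\ge d/8$. We choose the sign of $e=\pm e_i$ accordingly and use (4.2). □

The next statement is due to Azagra, Le Gruyer and Mudarra [4, Theorem 2.4].

**Lemma 3.** *Let $\mathcal X$ be a subset of a Hilbert space, and let $\phi$ and $\Gamma$ be a scalar and a vector function on $\mathcal X$. Suppose that, for some $L>0$,*
$$\phi(a)-\phi(b)-\langle\Gamma(b),a-b\rangle\ge\frac1{2L}|\Gamma(a)-\Gamma(b)|^2\qquad(a,b\in\mathcal X).$$
*Then there is a convex function $\Psi$ on the whole space, with $L$-Lipschitz gradient, such that $\Psi=\phi$ and $\nabla\Psi=\Gamma$ on $\mathcal X$.*

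We use it to show that a prescribed motion $y$ and a prescribed gradient $g$ come from a convex potential, once we add infinitely many linearly damped coordinates. Below, $C$ denotes constants independent of the time variables and of the indices $j,k$.

**Lemma 4.** *Let $(\ell_k)_{k\ge0}$ be positive, nonincreasing and square-summable, and put $\ell(t)=\ell_k$ on $J_k=[2^k,2^{k+1})$. Let $K$ and $V$ be Hilbert spaces, $V$ having an orthonormal basis $(\epsilon_k)_{k\ge0}$. Let $y_*\in K$, let $y:[1,\infty)\to K$ be of class $C^1$, and let $g:[1,\infty)\to K$ be locally Lipschitz. Assume that*
$$|\dot y(t)|+|g(t)|+t|\dot g(t)|\le C\,\ell(t)/t\quad\text{for a.e. }t, \tag{4.3}$$
$$\langle g(t),w-y(t)\rangle\le C\,\ell(t)^2/t\quad\text{for all }t\ge1,\ w\in\{y(s):s\ge t\}\cup\{y_*\}. \tag{4.4}$$
*Then there are a convex function $\Psi$ on $K\oplus V$, with Lipschitz gradient and minimal at $(y_*,0)$, and a smooth curve $Y:[1,\infty)\to V$ tending to $0$, such that*
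$$\nabla\Psi(y(t),Y(t))=\big(g(t),\,-\ddot Y(t)-\lambda\dot Y(t)\big)\qquad(t\ge1).$$

*Proof.* Put $\psi(t)=-\int_t^\infty\langle g,\dot y\rangle$, so that $|\psi(t)|\le C\ell(t)^2/t$. By convention, set $y(\infty)=y_*$, $g(\infty)=0$ and $\psi(\infty)=0$. For distinct $s,t\in[1,\infty]$ write $m=\min(s,t)$ and
$$D(s,t)=\psi(s)-\psi(t)-\langle g(t),y(s)-y(t)\rangle,\qquad\Lambda(s,t)=\frac{\ell(m)^2}{m}\min\Big(1,\frac{|s-t|}m\Big)^2 .$$
We claim that
$$D(s,t)\ge-C\Lambda(s,t),\qquad|g(s)-g(t)|^2\le C\Lambda(s,t). \tag{4.5}$$

If $|s-t|\le m$, then $|g(\tau)-g(t)|\le C\ell(m)|s-t|/m^2$ for $\tau$ between $s$ and $t$. Since $D(s,t)=\int_t^s\langle g(\tau)-g(t),\dot y(\tau)\rangle\,d\tau$, both bounds follow.

If $|s-t|>m$, then $|\psi|$ and $|g|^2$ are at most $C\ell(m)^2/m$ at both $s$ and $t$. It remains to bound $\langle g(t),y(s)-y(t)\rangle$ from above by $C\ell(m)^2/m$. For $s>t$ this is (4.4), and for $t=\infty$ the term vanishes. For $s<t<\infty$, (4.3) bounds it by $C\ell(s)^2t^{-1}\log(t/s)\le C\ell(s)^2/s$. This proves (4.5).

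Now let $\mu_k=\lambda2^{-k-1}$. For $M>0$ define a bounded positive operator $Q$ and a curve $Y$ by
$$Q\epsilon_k=\mu_k(\lambda-\mu_k)\epsilon_k,\qquad Y(t)=M\sum_{k\ge0}\ell_k\exp(-\mu_kt)\,\epsilon_k,\qquad Y(\infty)=0 .$$
The curve $Y$ is smooth, injective on $[1,\infty]$, tends to $0$, and solves $\ddot Y+\lambda\dot Y+QY=0$. Put
$$D_0(s,t)=\tfrac12\langle Q(Y(s)-Y(t)),Y(s)-Y(t)\rangle .$$
Keep only the coordinate $k$ for which $m\in J_k$. Since $\lambda/2\le\mu_km<\lambda$ and $\lambda-\mu_k\ge\lambda/2$,
$$D_0(s,t)\ge\tfrac12M^2\mu_k(\lambda-\mu_k)\ell_k^2\exp(-2\mu_km)\big(1-\exp(-\mu_k|s-t|)\big)^2\ge c_\lambda M^2\Lambda(s,t)$$
with $c_\lambda>0$. Also $|QY(s)-QY(t)|^2\le2\|Q\|D_0(s,t)$. In view of (4.5), we can fix first $M$ and then $L$ so large that
$$D+D_0\ge\tfrac12D_0\ge\frac1{2L}\big(|g(s)-g(t)|^2+|QY(s)-QY(t)|^2\big).$$

This is the hypothesis of Lemma 3 for the points $(y(t),Y(t))$, $1\le t\le\infty$, with values $\psi(t)+\frac12\langle QY(t),Y(t)\rangle$ and gradients $(g(t),QY(t))$. The resulting $\Psi$ has the required gradient along the curve, and the point $t=\infty$ gives $\nabla\Psi(y_*,0)=0$. □

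**Theorem 2.** *Let $\lambda>0$ and assume $(\mathcal A_f)$, $(\mathcal N\text{-i})$ and $(\mathcal N\text{-ii})$. Then:*

(i) *there are a coercive convex $\Phi$ with globally Lipschitz gradient and a relatively compact trajectory of $(GD)$ whose set of cluster points is a segment of length one; in particular, this trajectory has no weak limit;*

(ii) *there are a convex $\Phi$ with globally Lipschitz gradient and $\operatorname{Argmin}\Phi\ne\emptyset$, and a trajectory of $(GD)$ with $|x(t)|\to\infty$.*

*Proof.* The system is autonomous, so we may work on $[1,\infty)$. We treat both parts together, setting $\sigma_j=(-1)^{j+1}$ for (i) and $\sigma_j=1$ for (ii).

Choose orthonormal vectors $\zeta_1,\zeta_2,\epsilon_0,\epsilon_1,\dots$ in $H_1$. Let $V$ be the closed span of the $\epsilon_k$, and let $K=V^\perp$. By $(\mathcal N\text{-i})$,
$$\nabla f(v)=\nabla f(P_{H_0}v)\in H_0\qquad(v\in H). \tag{4.6}$$

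**Step 1. Amplitudes and loops.** The sequence $\omega_k=\omega(4^{-k})$ is nonincreasing and $\sum\omega_k^2=\infty$. Put $a_k=\omega_0\omega_k/\sum_{i\le k}\omega_i^2$. This sequence is nonincreasing with $a_0=1$. By the Abel–Dini theorem, $\sum a_k^2<\infty$ and $\sum a_k\omega_k=\infty$.

Define $\ell_0=1$ and $\ell_{k+1}=\max(a_{k+1},\ell_k/2)$. Since $\ell_k\ge a_k$ and $\ell_{k+1}^2\le a_{k+1}^2+\ell_k^2/4$, we have
$$\tfrac12\ell_k\le\ell_{k+1}\le\ell_k,\qquad\sum\ell_k^2<\infty,\qquad\sum\ell_k\omega_k=\infty,\qquad\sum\ell_k=\infty. \tag{4.7}$$

Apply Lemma 2 at the speeds $r_k=2^{-k}\ell_k\in[4^{-k},2^{-k}]$, and call the resulting functions $u_k$. Only finitely many vectors $e$ are possible, so one of them occurs on a set of indices over which $\sum\ell_k\omega_k=\infty$. Fix this $e$, and replace $u_k$ by $0$ for all other indices. Since $\beta_Z(r_k)\ge\omega_k$ for large $k$, the impulses
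$$\Delta_k=2^k\int_1^2\langle\nabla f(r_ku_k(s)),e\rangle\,ds$$
satisfy
$$0\le\Delta_k\le C\ell_k,\qquad\sum\Delta_k=\infty. \tag{4.8}$$

**Step 2. The prescribed motion.** By (4.7) and (4.8), we can split the nonnegative integers into consecutive finite intervals $S_1,L_1,S_2,L_2,\dots$ such that
$$\tau_j:=\lambda\Big/\sum_{k\in S_j}\Delta_k\le2^{-j},\qquad\sum_{k\in L_j}\ell_k\ge2^{-j}.$$
We call $\bigcup_{k\in S_j}J_k$ the $j$-th *sliding period* and $\bigcup_{k\in L_j}J_k$ the $j$-th *lifting period*. For $k\in L_j$ choose $\alpha_k\in[0,\ell_k]$ with $\sum_{k\in L_j}\alpha_k=2^{-j}$. Fix a nonnegative $\chi\in C_c^\infty(1,2)$ of integral one, and put $\chi_k(t)=2^{-k}\chi(2^{-k}t)$.

We define a curve $p$ in $Z$ and scalar functions $b,c,F$, all vanishing at $t=1$. Write $h(t)=\langle\nabla f(\dot p(t)),e\rangle$. On $J_k$ set
$$
\begin{array}{lllll}
k\in S_j:&\dot p=r_ku_k(2^{-k}t),&\dot c=0,&F=\Delta_k\chi_k,&\lambda\dot b=\sigma_j\tau_jF;\\[4pt]
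k\in L_j:&\dot p=\alpha_k\chi_k\,e,&\dot c=\alpha_k\chi_k,&F=2\lambda\dot c+h,&\dot b=0.
\end{array}
$$
These expressions vanish near the endpoints of each $J_k$. In lifting periods $h\ge0$, because $\langle\nabla f(se),e\rangle\ge0$ for $s\ge0$. Hence $F\ge0$ everywhere.

The function $c$ is nondecreasing, gains $2^{-j}$ in the $j$-th lifting period, and tends to $1$. The function $b$ changes monotonically by $\sigma_j$ in the $j$-th sliding period. Thus $b$ moves back and forth between $0$ and $1$ in case (i), and increases to infinity in case (ii).

Let $\eta$ and $\xi$ solve
$$\ddot\eta+\lambda\dot\eta=F-h,\qquad\ddot\xi+\lambda\dot\xi=\lambda\dot b, \tag{4.9}$$
with zero Cauchy data at $t=1$. Define, with values in $K$,
$$y=p+(\eta-\langle p,e\rangle)\zeta_1+\xi\zeta_2,\qquad g=-\big(\ddot y+\lambda\dot y+\nabla f(\dot y)\big),\qquad z=e+\zeta_1 .$$
Put $g_0=-(\ddot p+\lambda\dot p+\nabla f(\dot p))\in H_0$. By (4.6) and (4.9),
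$$g=g_0-\big(F+\langle g_0,e\rangle\big)\zeta_1-\lambda\dot b\,\zeta_2,\qquad\langle g,z\rangle=-F,\qquad\langle g,\zeta_2\rangle=-\lambda\dot b. \tag{4.10}$$

**Step 3. Verification of (4.3).** By construction, $|\dot p|+t|\ddot p|+t^2|\dddot p|\le C\ell(t)/t$. The map $\nabla f$ vanishes at $0$ and is Lipschitz on bounded sets. Hence $g_0,h,F,\dot b$ are locally Lipschitz and of size $O(\ell(t)/t)$, with derivatives $O(\ell(t)/t^2)$. By (4.10), the same holds for $g$.

For $1\le s\le t$, (4.7) gives
$$\frac{\ell(s)}s\le2\Big(\frac ts\Big)^2\frac{\ell(t)}t\le2(1+t-s)^2\frac{\ell(t)}t .$$
Variation of constants in (4.9) therefore yields
$$|\dot\eta(t)|+|\dot\xi(t)|\le C\int_1^t\exp(-\lambda(t-s))\frac{\ell(s)}s\,ds\le C\frac{\ell(t)}t. \tag{4.11}$$
This bounds $\dot y$ and proves (4.3).

**Step 4. Verification of (4.4).** We have $\int u_k=0$, and $\int_{J_k}h=\Delta_k=\int_{J_k}F$ for $k\in S_j$. Hence the functions $p-ce$ and $\int_1^t(F-h)-2\lambda c(t)$ vanish at every time $2^k$. Their derivatives are $O(\ell(t)/t)$, so both functions are $O(\ell(t))$. Integrating (4.9) and using (4.11), we get $\eta=2c+O(\ell)$ and $\xi=b+O(\ell)$. Consequently
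$$y(t)=c(t)z+b(t)\zeta_2+O(\ell(t)). \tag{4.12}$$
As $\ell$ is nonincreasing, (4.3), (4.10) and (4.12) give, for $s\ge t$,
$$\langle g(t),y(s)-y(t)\rangle\le-F(t)\big(c(s)-c(t)\big)-\lambda\dot b(t)\big(b(s)-b(t)\big)+C\frac{\ell(t)^2}t .$$

If $t$ lies in a lifting period, the first term on the right is nonpositive and the second vanishes. If $t$ lies in the $j$-th sliding period, their sum is
$$-F(t)\Big[c(s)-c(t)+\sigma_j\tau_j\big(b(s)-b(t)\big)\Big].$$
The bracket is nonnegative. In case (ii) this holds because $b$ and $c$ are nondecreasing. In case (i), $c$ and $\sigma_jb$ are nondecreasing from time $t$ until the end of the $j$-th lifting period. After that,
$$c(s)-c(t)\ge2^{-j}\ge\tau_j|b(s)-b(t)| .$$

Finally take $y_*=2z$. In the same way,
$$\langle g(t),y_*-y(t)\rangle\le-F(t)(2-c(t))+\lambda\dot b(t)b(t)+C\frac{\ell(t)^2}t\le C\frac{\ell(t)^2}t .$$
Here we used $c\le1$, and the fact that $|\lambda\dot b\,b|\le j2^{-j}F\le F$ in the $j$-th sliding period. This proves (4.4).

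**Step 5. Conclusion.** Let $\Psi$ and $Y$ be given by Lemma 4 on $H=K\oplus V$, and put $x=y+Y$. By (4.6), $\nabla f(\dot x)=\nabla f(\dot y)$. Hence
$$\ddot x+\lambda\dot x+\nabla f(\dot x)=-g+\ddot Y+\lambda\dot Y=-\nabla\Psi(x).$$
By (4.12), $|x(t)-z-b(t)\zeta_2|\to0$.

In case (ii) this gives $|x(t)|\to\infty$, and we take $\Phi=\Psi$.

In case (i) the trajectory is relatively compact, with cluster set $z+[0,1]\zeta_2$. Let $\mathcal B$ be a closed ball containing the trajectory, and take $\Phi=\Psi+\operatorname{dist}(\cdot,\mathcal B)^2$. This function is convex, has a Lipschitz gradient, and is coercive because $\Psi$ is bounded from below. Its gradient equals $\nabla\Psi$ on $\mathcal B$, so $x$ solves $(GD)$. □

## 5 Sharp Criteria and Examples

Fix $\lambda>0$. For $f$ satisfying $(\mathcal A_f)$ we consider three properties.

$(P_1)$ For every $\Phi$ satisfying $(\mathcal A_\Phi)$ and having a minimizer, all trajectories of $(GD)$ converge weakly to minimizers.

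$(P_2)$ For every coercive $\Phi$ satisfying $(\mathcal A_\Phi)$, all trajectories converge weakly.

$(P_3)$ For every $\Phi$ satisfying $(\mathcal A_\Phi)$ and having a minimizer, all trajectories are bounded.

Property $(P_1)$ implies the other two. Theorem 1 gives $(P_1)$, whereas Theorem 2 excludes all three. We first identify the optimal replacement for $(WX)$.

**Corollary 1.** *Let $\dim H=\infty$, let $\omega$ be a modulus, and let $i\in\{1,2,3\}$. The following are equivalent:*

(a) $\int_0^1\omega(r)^2\,dr/r<\infty$;

(b) *$(P_i)$ holds for every $f\in C^2(H)$ that satisfies $(\mathcal A_f)$ and $|\nabla f(v)|\le|v|\,\omega(|v|)$ for $0<|v|\le1$.*

*Proof.* Theorem 1 and Remark 1 show that (a) implies (b).

Suppose that (a) fails. We may assume $\omega(0^+)=0$; otherwise we replace $\omega$ by the smaller modulus $\omega(0^+)(1+\log(1/r))^{-1/2}$, which also violates $(D_2)$. Put $\tilde\omega(r)=\frac2r\int_{r/2}^r\omega$ on $(0,1]$. Extend it by $0$ for $r\le0$ and by $\tilde\omega(1)$ for $r\ge1$. This function is bounded, continuous and nondecreasing, and $\omega(r/2)\le\tilde\omega(r)\le\omega(r)$ on $(0,1]$.

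For a unit vector $e$, set
$$\gamma(s)=\int_0^s\tilde\omega,\qquad f(v)=\int_0^{\langle v,e\rangle}\gamma .$$
Then $f$ belongs to the class described in (b). With $H_0=Z=\mathbb Re$, testing (4.1) at $v=\pm re$ gives
$$\beta_Z(r)\ge\frac{|\gamma(r)+\gamma(-r)|}{2r}\ge\frac14\,\omega(r/4)\qquad(0<r\le1). \tag{5.1}$$
So Theorem 2 applies, and (b) fails. □

Next we decide the question for individual dampings. We use three standard facts on o-minimal structures over the real field [9]:

- derivatives, suprema and infima of definable functions are definable;
- a definable family of nonempty sets has a definable selection;
- a definable function on $(0,r_0)$ is monotone near $0$.

Functions built piecewise from finitely many algebraic operations, real powers, exponentials and logarithms are definable in such a structure [15].

**Corollary 2.** *Let $\dim H=\infty$ and assume $(\mathcal A_f)$. Suppose that $f=f\circ P_Z$ for a finite-dimensional subspace $Z$, and that $f|_Z$ is definable near $0$ in an o-minimal structure. Then each of $(P_1)$, $(P_2)$, $(P_3)$ is equivalent to*
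$$\int_0^1\frac{\beta_Z(r)^2}{r}\,dr<\infty. \tag{5.2}$$

*Proof.* For small $r$, the function $\beta_Z$ is definable, and a minimizer $B(r)$ in (4.1) can be selected definably. If $L$ is a Lipschitz constant of $\nabla f$ on the unit ball, then $\beta_Z(r)\le L$ and $\|B(r)\|\le2L$. Thus $\beta_Z$ and the matrix entries of $B$ are bounded and monotone near $0$.

Assume (5.2). Put $B_j=B(2^{-j})P_Z$ for large $j$, and $B_j=0$ for the remaining $j$. Monotonicity of the entries gives $\sum\delta_j<\infty$. For large $j$ we have $\rho_j=\beta_Z(2^{-j})$, and this sequence is square-summable by (5.2) and monotonicity. Hence $(\mathcal Q)$ holds and Theorem 1 applies.

If (5.2) fails, then near $0$ the function $\beta_Z$ is either positive and nondecreasing, or bounded below by a positive constant. In both cases it dominates, near $0$, a modulus violating $(D_2)$. Theorem 2 applies with $H_0=Z$. □

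*Example 1.* On the space of square-summable sequences, let $f(v)=\frac1p\sum_i|v_i|^p$ with $p>2$. Then $|\nabla f(v)|\le|v|^{p-1}$, with equality on the coordinate axes. Condition $(WX)$ requires $p\ge3$, while Theorem 1 gives $(P_1)$ for all $p>2$.

*Example 2.* Let $\dim H=\infty$, let $e$ be a unit vector, and consider a single nonlinear damper:
$$\ddot x+\lambda\dot x+\gamma(\langle\dot x,e\rangle)\,e+\nabla\Phi(x)=0 .$$
Let $\theta>0$ and $a_\pm\ge0$. Suppose that $\gamma\in C^1(\mathbb R)$ is nondecreasing and that
$$\gamma(s)=a_\pm\,s\,\big(\log(1/|s|)\big)^{-\theta}\quad\text{for small }\pm s>0 .$$
The corresponding $f$ is of class $C^2$ and satisfies the hypotheses of Corollary 2 with $Z=\mathbb Re$.

If $a_+\ne a_-$, the first inequality in (5.1) and the choice $B=0$ show that $\beta_Z(r)$ is comparable to $(\log(1/r))^{-\theta}$ for small $r$.

If $a_+=a_-=a$, take $B=a(\log(1/r))^{-\theta}$. For small $r$ and $0<|s|\le r$, the mean value theorem gives
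$$|\gamma(s)-Bs|\le a\theta\,|s|\log(r/|s|)\,(\log(1/r))^{-\theta-1}.$$
Hence $\beta_Z(r)\le a\theta(\log(1/r))^{-\theta-1}$, and (5.2) holds.

Therefore each of $(P_1)$, $(P_2)$, $(P_3)$ holds if and only if
$$a_+=a_-\qquad\text{or}\qquad\theta>\tfrac12 .$$

*Remark 2.* Theorem 1 holds in every dimension. The converse statements use $\dim H=\infty$ and say nothing about finite dimensions. Outside the class of Corollary 2, we do not claim that $(\mathcal Q)$ is necessary for an individual $f$.

## References

[1] F. Alvarez. On the minimizing property of a second order dissipative system in Hilbert spaces. *SIAM J. Control Optim.*, **38**(4):1102–1119, 2000.

[2] H. Attouch, R.I. Boţ and E.R. Csetnek. Fast optimization via inertial dynamics with closed-loop damping. *J. Eur. Math. Soc.*, **25**:1985–2056, 2023. Theorem numbers refer to arXiv:2008.02261.

[3] H. Attouch, X. Goudou and P. Redont. The heavy ball with friction method. I. The continuous dynamical system. *Commun. Contemp. Math.*, **2**(1):1–34, 2000.

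[4] D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.*, **274**:3003–3032, 2018. arXiv:1706.02235.

[5] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, **195**:553–603, 2022.

[6] R.E. Bruck. Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. *J. Funct. Anal.*, **18**:15–26, 1975.

[7] P.L. Combettes and B.C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Anal.*, **78**:17–31, 2013.

[8] J.R. Dorronsoro. A characterization of potential spaces. *Proc. Amer. Math. Soc.*, **95**:21–31, 1985.

[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] E. Durand-Cartagena and A. Lemenant. Self-contracted curves are gradient flows of convex functions. *Proc. Amer. Math. Soc.*, **147**, 2019. arXiv:1802.07542.

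[11] C. Gupta, S. Balakrishnan and A. Ramdas. Path length bounds for gradient descent and flow. *J. Mach. Learn. Res.*, **22**, 2021. arXiv:1908.01089.

[12] D. Han and B. He. A new accuracy criterion for approximate proximal point algorithms. *J. Math. Anal. Appl.*, **263**(2):343–354, 2001.

[13] A. Haraux and M.A. Jendoubi. On a second order dissipative ODE in Hilbert space with an integrable source term. *Acta Math. Sci.*, **32**(1):155–163, 2012.

[14] Z. Opial. Weak convergence of the sequence of successive approximations for nonexpansive mappings. *Bull. Amer. Math. Soc.*, **73**:591–597, 1967.

[15] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, **9**:1051–1094, 1996.

[16] Y. Wu and X. Xue. Asymptotics for a dissipative dynamical system with linear and gradient-driven damping. *Math. Model. Anal.*, **18**(5):654–674, 2013.

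[17] *Nonconvergent Nesterov trajectories for smooth convex objectives*. Preprint, arXiv:2612.36924, 2026.
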